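\documentclass[a4paper,11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\AD}{\mathcal{A}}
\newcommand{\xo}{\mathring{x}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\relu}{relu}

\title{Unavoidable Gradients of Abs-Smooth Functions in Algorithmic Differentiation and Implications for ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When algorithmic differentiation (AD) meets an absolute value at zero, it may use any slope in $[-1,1]$. The resulting set of possible outputs depends on the evaluation procedure. This paper asks which part of it belongs to the function, that is, which vectors remain possible outputs however the function is programmed.

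For piecewise affine $\varphi$ the answer is topological. A vector $p$ can be avoided at a point if and only if $\varphi(x)-p^Tx$ is, up to a constant, a coordinate of a piecewise linear chart around that point. For nonlinear abs-smooth functions it follows that a procedure with the linear independence kink qualification is optimal: its outputs are exactly the unavoidable vectors, and they form an explicit and in general non-convex subset of the Clarke differential. Without this qualification, it is undecidable whether a ReLU network with seven inputs and one hidden layer can be rewritten so that AD cannot return zero at the origin. When such a rewriting exists, its size has no computable bound.
\end{abstract}

\section{Introduction}
Algorithmic differentiation (AD) acts on programs. For smooth programs the result nevertheless depends only on the function that is computed. This is no longer so once absolute values or ReLU activations are evaluated at zero. Two programs for the same function may then return different vectors, and one of them may report a vanishing gradient where the function is linear and non-constant, see~\cite{KL18}. The conservative fields of Bolte and Pauwels~\cite{BP21} give a calculus for such outputs, and Lewis and Tian~\cite{LT21} describe how they can exceed the Clarke differential.

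Several authors have given conditions on a program under which AD returns Clarke gradients. Jordan and Dimakis~\cite{JD20} treat ReLU networks in general position, and Park, Chun and Lee~\cite{PCL24} networks with distinct biases. For abs-smooth functions, Baumg\"artner and Bethke~\cite{BB24} prove that the linear independence kink qualification (LIKQ) of~\cite{GW16} suffices, whichever slopes in $[-1,1]$ are used at the kinks. Without such conditions, basic questions about the Clarke differential of a piecewise affine program are computationally hard~\cite{BBPP23,TS25}, although they are decidable.

LIKQ is a property of the evaluation procedure, and so is the set of vectors that AD produces as the slopes vary. This suggests a question that does not seem to have been considered. \emph{Which vectors can be produced by AD from every evaluation procedure of a given function?} They will be called unavoidable. The Clarke differential is the obvious candidate, but it is too large already for $\bigl||x_1|+x_2\bigr|$.

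This paper determines the unavoidable gradients for all piecewise affine functions, and for all abs-smooth functions that have a procedure with LIKQ. In the first case, $p$ is unavoidable exactly if $\varphi(x)-p^Tx$ fails to be strongly regular in the sense of piecewise linear (PL) Morse theory. No genericity assumption or restriction on the dimension is needed. In the second case, every output of the procedure with LIKQ is also a possible output of every other procedure. This sharpens the inclusion of~\cite{BB24} to an equality with a set that depends only on the function.

Links between non-smooth stationarity and topology are known in other settings. Jongen, R\"uckmann and Shikhman~\cite{JRS09} showed that C-stationarity governs the Morse theory of programs with complementarity constraints, and this is the condition that appears below under LIKQ. Vichery~\cite{Vic13} defined a subdifferential through the homology of sublevel sets. In general, homology turns out to be too coarse for the present question. Strong regularity is studied by Grunert, K\"uhnel and Rote~\cite{GKR23}, who characterize it by links for generic functions and prove undecidability results for it on high-dimensional manifolds. What is new here is its equivalence with a property of programs, the consequences under LIKQ, and the undecidability for networks with a single hidden layer.

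Section~\ref{sec:def} defines unavoidable gradients and relates them to the directional derivative. Section~\ref{sec:pl} contains the characterization for piecewise affine functions. It is applied to nonlinear procedures with LIKQ in Section~\ref{sec:likq} and to ReLU networks in Section~\ref{sec:relu}.

\section{Abs-normal Form and Unavoidable Gradients}\label{sec:def}
The notation follows~\cite{BB24}. Consider $f\in C^2(\R^{n+s+s})$ and $c\in C^2(\R^{n+s+s};\R^s)$, where $c_i(x,y,z)$ depends only on $x$ and on $y_j,z_j$ with $j<i$. Then $z=c(x,|z|,z)$ determines the \emph{switching variables} $z=z[x]$ one after the other. The pair $(f,c)$ is an \emph{evaluation procedure} of the \emph{abs-smooth} function
\[
\varphi(x)=f(x,|z[x]|,z[x]).
\]
Fix $\xo\in\R^n$ and put $\mathring z=z[\xo]$. Let $a,b,d$ be the three partial gradients of $f$, and $Z,L,M$ the three partial Jacobians of $c$, at $(\xo,|\mathring z|,\mathring z)$. Let $\mathring\Sigma=\diag(\sign\mathring z)$, and let $P$ be the coordinate projection onto the \emph{active} indices, those with $\mathring z_i=0$. The procedure has \emph{LIKQ} at $\xo$ if $P(I-M-L\mathring\Sigma)^{-1}Z$ has full row rank.

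A vector of slopes $\xi\in[-1,1]^s$ is \emph{admissible} at $\xo$ if $\xi_i=\sign\mathring z_i$ for all inactive $i$. With these slopes and $\Xi=\diag(\xi)$, AD returns
\begin{equation}\label{eq:ad}
\nabla\varphi_\xi(\xo)=a+Z^T(I-M-L\Xi)^{-T}(\Xi b+d).
\end{equation}
This is the gradient of the smooth function $\varphi_\xi$ obtained by replacing each $|z_i|$ with $\xi_iz_i$.

\begin{definition}[unavoidable gradients]
The \emph{AD set} of $(f,c)$ at $\xo$ is
\[
\AD_{f,c}(\xo)=\{\nabla\varphi_\xi(\xo)\mid \xi\text{ admissible at }\xo\}.
\]
The set of \emph{unavoidable gradients} of $\varphi$ at $\xo$ is
\[
\partial_U\varphi(\xo)=\bigcap_{(f,c)}\AD_{f,c}(\xo),
\]
where $(f,c)$ runs over all evaluation procedures of $\varphi$, with any number of switching variables.
\end{definition}

Both sets are compact, and subtracting $p^Tx$ from $\varphi$ translates them by $-p$. The set of limiting gradients is denoted by $\partial_L\varphi(\xo)$, and its convex hull, the Clarke differential, by $\partial_C\varphi(\xo)$.

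Piecewise affine functions are always continuous with finitely many pieces. A map on $\R^n$ is \emph{conical} if it is linear on each cone of a finite complete polyhedral fan. A \emph{linear procedure} $R=(a,b,Z,L)$ is an evaluation procedure of the form
\begin{equation}\label{eq:linear}
\psi(x)=a^Tx+b^T|z|,\qquad z=Zx+L|z|,
\end{equation}
with $L$ strictly lower triangular. The function $\psi$ is conical. The AD set at the origin is
\begin{equation}\label{eq:gR}
\AD_R=\{g_R(\xi)\mid\xi\in[-1,1]^s\},\qquad g_R(\xi)=a+Z^T(I-L\Xi)^{-T}\Xi b .
\end{equation}
The AD set $\AD_R(y)$ at any other point is a subset of $\AD_R$. Slopes that are admissible at $y$ satisfy $\Xi z[y]=|z[y]|$, so that
\begin{equation}\label{eq:euler}
g^Ty=\psi(y)\qquad\text{for all }g\in\AD_R(y).
\end{equation}
Linear procedures, also with vector values, can be added and composed by listing their switching variables one after the other. The AD Jacobians of the result are then the sums, respectively products, of AD Jacobians of the parts.

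The first lemma records what the piecewise linearization of~\cite{Gri13} does to AD sets.

\begin{lemma}\label{lem:lin}
Let $(f,c)$ be an evaluation procedure of $\varphi$. The directional derivative $\varphi'(\xo;\cdot)$ has a linear procedure $R$, with one switching variable for each active index, such that $\AD_R=\AD_{f,c}(\xo)$. If $(f,c)$ has LIKQ at $\xo$, the matrix $Z$ of $R$ has full row rank.
\end{lemma}

\begin{proof}
The chain rule for directional derivatives gives
\[
\varphi'(\xo;v)=a^Tv+b^T\dot y+d^T\dot z,\qquad
\dot z=Zv+L\dot y+M\dot z,\qquad
\dot y=\mathring\Sigma\dot z+P^T|P\dot z|.
\]
Put $N=(I-M-L\mathring\Sigma)^{-1}$ and $\zeta=P\dot z$. Then $\dot z=NZv+NLP^T|\zeta|$. Hence $\varphi'(\xo;v)$ is linear in $(v,|\zeta|)$, and
\[
\zeta=PNZv+PNLP^T|\zeta|.
\]
The matrix $PNLP^T$ is strictly lower triangular, and $PNZ$ is the matrix in the definition of LIKQ. The same elimination is valid if each active absolute value is replaced by multiplication with the corresponding $\xi_i$. After this replacement the first system computes $\nabla\varphi_\xi(\xo)^Tv$, so the AD sets agree.
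\end{proof}

\begin{lemma}\label{lem:maxmin}
Let $u\colon\R^n\to\R$ be conical, with gradients $g_1,\dots,g_m$ on the maximal cones. The AD set of every linear procedure of $u$ contains $g_1,\dots,g_m$. There is a linear procedure of $u$ whose AD set lies in $\conv\{g_1,\dots,g_m\}$.
\end{lemma}

\begin{proof}
By~\eqref{eq:euler}, the $j$-th maximal cone is covered by the finitely many subspaces $\{y\mid (g_R(\sigma)-g_j)^Ty=0\}$ with $\sigma\in\{-1,0,1\}^s$. One of them must be $\R^n$, which proves the first claim.

By~\cite{Ovc02}, every piecewise affine function on $\R^n$ is a maximum of minima of its affine pieces. Evaluate this expression for $u$ with the formulas $\frac12(t+t'\pm|t-t'|)$. In each such step AD forms a convex combination of the gradients of $t$ and $t'$.
\end{proof}

Lemma~\ref{lem:lin} shows that, for a conical function at the origin, only linear procedures need to be considered. The next lemma compares a general function with this case.

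\begin{lemma}\label{lem:local}
Let $\varphi$ be abs-smooth and $\psi=\varphi'(\xo;\cdot)$. Then $\partial_U\varphi(\xo)$ contains $\partial_U\psi(0)$ and $\partial_L\varphi(\xo)$.

If $\varphi$ is piecewise affine, then for each linear procedure $R$ of $\psi$ there is a procedure $(f,c)$ of $\varphi$ with affine $f$ and $c$ and $\AD_{f,c}(\xo)=\AD_R$. In this case $\partial_U\varphi(\xo)=\partial_U\psi(0)$ and $\conv\partial_U\varphi(\xo)=\partial_C\varphi(\xo)$.
\end{lemma}

\begin{proof}
The first inclusion follows from Lemma~\ref{lem:lin}. At a point of differentiability, Lemmas~\ref{lem:lin} and~\ref{lem:maxmin} show that the gradient lies in every AD set. Slopes that are admissible at points close to $\xo$ are admissible at $\xo$, and~\eqref{eq:ad} is continuous in the point and the slopes. This gives the second inclusion.

Let $\varphi$ be piecewise affine and put $\tau(x)=\varphi(\xo)+\psi(x-\xo)$. There are $r,\Lambda>0$ such that $\varphi=\tau$ for $\|x-\xo\|_1\le2r$ and $|\varphi-\tau|\le\Lambda\|x-\xo\|_1$ everywhere. The function $q(x)=2\Lambda(\|x-\xo\|_1-r)$ satisfies $q\ge|\varphi-\tau|$ wherever $\varphi\neq\tau$. Therefore
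\[
\varphi=\tau+\relu(\varphi-\tau+q)-\relu(q),\qquad \relu(t)=\tfrac12(t+|t|).
\]
On the right, evaluate $\tau$ by $R$ and $\varphi$ by a max-min expression. Both arguments of $\relu$ are negative at $\xo$, so the last two terms contribute nothing to any AD gradient there. This is the required procedure. The last statement now follows from Lemma~\ref{lem:maxmin}, because the gradients of $\psi$ on its maximal cones are the limiting gradients of $\varphi$ at $\xo$.
\end{proof}

\section{Unavoidable Gradients of Piecewise Affine Functions}\label{sec:pl}
This section shows that a gradient can be avoided exactly if the tilted function can be straightened by a PL change of coordinates. The first notion below is that of~\cite[Definition~4.1]{GKR23}, used here without a genericity assumption.

\begin{definition}[strong regularity and elementary maps]
A piecewise affine function $\varphi$ is \emph{strongly regular} at $\xo$ if there is a PL homeomorphism $h$ from a neighborhood of $\xo$ onto a neighborhood of $h(\xo)=0$ in $\R^n$ whose last component is $\varphi-\varphi(\xo)$.

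A map $h(x)=x+u(x)w$, with $w\in\R^n$ and $u$ conical, is \emph{elementary} if $1+g^Tw>0$ for the gradient $g$ of $u$ on each maximal cone.
\end{definition}

An elementary map is an increasing bijection of each line parallel to $w$. It is thus a conical homeomorphism. Its inverse has the pieces $I-wg^T/(1+g^Tw)$ and is again elementary. If $u$ is evaluated by the procedure from Lemma~\ref{lem:maxmin}, every AD Jacobian of $h$ has the form $I+wg^T$ with $1+g^Tw>0$ and is invertible.

Choose a non-zero point on each ray of a complete simplicial fan. The simplices spanned by these points within the cones of the fan form a simplicial complex $K$, which is a PL $(n-1)$-sphere around the origin. It is \emph{adapted} to a conical function $\psi$ if, on each cone, $\psi$ is linear and either non-negative or non-positive. Finitely many conical functions always have a common adapted complex, and barycentric subdivisions of adapted complexes are adapted. For adapted $K$ the sets
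\[
K_-=K\cap\{\psi\le0\}\qquad\text{and}\qquad K_0=K\cap\{\psi=0\}
\]
are subcomplexes. They are the links of the origin in $\{\psi\le0\}$ and $\{\psi=0\}$, so the PL type of the pair $(K_-,K_0)$ does not depend on $K$. For a vertex $v$ of $K$, let $u_v$ be the function that is linear on each cone, equals $1$ at $v$ and vanishes at the other vertices. The smallest cone of the fan containing $x$ is spanned by the $v$ with $u_v(x)>0$.

Standard facts on links and collars are taken from~\cite{RS72}. In addition, the following four results are used. A Nash manifold or map is one that is smooth and semialgebraic.
\begin{enumerate}
\item[(R1)] A triangulated PL ball becomes shellable after finitely many barycentric subdivisions~\cite[Theorem~B]{AB17}.
\item[(R2)] Let $Y$ be a Nash manifold with boundary and $\pi$ a proper Nash map from $Y$ to an open interval. If $\pi$ and $\pi|_{\partial Y}$ are submersions, then all fibers of $\pi$ are semialgebraically homeomorphic as manifolds with boundary. This is a special case of the semialgebraic isotopy lemma~\cite{CS95}.
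\item[(R3)] Semialgebraically homeomorphic compact polyhedra are PL homeomorphic~\cite{SY84}.
\item[(R4)] The closure of the complement of a PL $m$-ball in a PL $m$-sphere is a PL $m$-ball~\cite[Corollary~3.13]{RS72}.
\end{enumerate}

The next lemma is standard, compare~\cite[Lemma~4.2]{GKR23}.

\begin{lemma}\label{lem:links}
Let $\psi$ be conical and $K$ adapted to $\psi$.
\begin{enumerate}
\item[(a)] If $\psi$ is strongly regular at $0$, then $K_-$ is a PL $(n-1)$-ball with boundary $K_0$.
\item[(b)] If $\psi$ is strongly regular at each of its zeros $y\neq0$, then $K_-$ is a PL $(n-1)$-manifold with boundary $K_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Near a strongly regular zero, the pair $(\{\psi\le0\},\{\psi=0\})$ is PL homeomorphic to a half-space and its boundary. Thus (a) is the PL invariance of links. For (b), let $F$ be a non-empty simplex of $K_-$. Its link in $K_-$ is the link of the join $0*F$ in $0*K_-$. The relative interior of $0*F$ lies in the PL $n$-manifold $\{\psi\le0\}\setminus\{0\}$. It lies in the boundary if $F\in K_0$ and in the interior otherwise. Accordingly, the link is a PL ball or a PL sphere of dimension $n-2-\dim F$.
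\end{proof}

Procedures that avoid a gradient will be built from a shelling. The removal of one simplex is classically realized by an ambient homeomorphism, see~\cite[Chapter~3]{RS72}. The point of the next proof is that an elementary map is enough.

\begin{lemma}\label{lem:shell}
Let $\psi$ be conical, and let $K_-$ be a PL $(n-1)$-ball with boundary $K_0$. Then $\psi=\ell\circ H$, where $\ell$ is a non-zero linear function and $H$ is a finite composition of elementary maps.
\end{lemma}

\begin{proof}
By (R1) one may assume that $K_-$ has a shelling $F_1,\dots,F_m$. Put $W_k=F_1\cup\dots\cup F_k$ and fix $k\ge2$. The shelling property says that the vertices of $F_k$ split into two sets $A$ and $B\neq\emptyset$ such that a face of $F_k$ belongs to $W_{k-1}$ if and only if it does not contain $B$.

\emph{Step 1: every simplex of $K$ that contains $A$ belongs to $W_k$.}
Links in shellable complexes are shellable~\cite[Lemma~8.7]{Zie95}. The link of $A$ in $W_{k-1}$ is therefore shellable of dimension $|B|-1$, and its reduced homology modulo $2$ vanishes in degree $|B|-2$. This link contains the boundary of the simplex $B$, but not $B$ itself. Adding $B$ creates a non-zero reduced cycle of dimension $|B|-1$ in the link of $A$ in $W_k$. The link of $A$ in $K$ is a sphere of that dimension, and its only non-zero top cycle involves all facets. So these two links coincide, as claimed. In particular $A\neq\emptyset$, since $W_k\neq K$.

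\emph{Step 2: an elementary map takes $\cone W_k$ onto $\cone W_{k-1}$.}
Here $\cone W$ is the union of the closed rays through $W$. Use linear coordinates in which the vertices of $F_k$ are the unit vectors, and identify $A$ and $B$ with index sets. Define
\[
w=\sum_{i\in B}e_i-\sum_{i\in A}e_i,\qquad
t(x)=\min_{i\in B}x_i,\qquad
\mu(x)=\min_{i\in A}x_i+\min_{i\in B}x_i .
\]
On a line parallel to $w$, the function $\mu$ is constant and $t$ is an affine parameter. The set $\cone W_k\setminus\cone W_{k-1}$ is given by $0<t\le\mu$. Choose $\eta>0$ so small that $\eta\|w\|\operatorname{Lip}(u_v)<1$ for all vertices $v$.

Consider such a line with $\mu>0$ and write $x(t)$ for its points. It meets $\cone F_k$ for $0\le t\le\mu$. For $v\in A$ one has $u_v(x(0))\ge\mu$, and hence $u_v(x(t))>0$ for $-\eta\mu\le t\le0$. By Step~1 these points lie in $\cone W_k$, and since $t\le 0$ they lie in $\cone W_{k-1}$. For $v\in B$ one has $u_v(x(\mu))\ge\mu$, and hence $u_v(x(t))>0$ for $\mu<t\le(1+\eta)\mu$. These points lie neither in $\cone W_{k-1}$ nor in $\cone F_k$. Thus, on the segment
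\[
-\eta\mu\le t\le(1+\eta)\mu,
\]
the set $\cone W_k$ is given by $t\le\mu$ and the set $\cone W_{k-1}$ by $t\le0$. Outside the union of these segments the two sets agree.

Now put
\[
u=-\max\Bigl\{0,\ \min\Bigl\{\frac{t+\eta\mu}{1+\eta},\ \frac{(1+\eta)\mu-t}{\eta}\Bigr\}\Bigr\}.
\]
The slopes of $u$ along $w$ are $0$, $-1/(1+\eta)$ and $1/\eta$, so $x\mapsto x+u(x)w$ is elementary. Both entries of the minimum can be positive only if $\mu>0$. Hence this map is the identity outside the segments. On each segment it fixes the end points and sends $x(\mu)$ to $x(0)$, which completes Step~2.

\emph{Step 3: adjusting the values.}
Composing the maps of Step~2 gives a homeomorphism $H_1$ that takes $\{\psi\le0\}$ onto $\cone F_1$. Use coordinates in which this cone is the non-negative orthant. Because $K_0=\partial K_-$, the set $\{\psi=0\}$ is the topological boundary of $\{\psi\le0\}$. Therefore
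\[
\psi_1=\psi\circ H_1^{-1}\qquad\text{and}\qquad\psi_2(x)=-\min_ix_i
\]
have the same sign at every point. Take a complex adapted to both, and for each of its vertices $v$ choose $\theta_v>0$ with $\psi_1(v)=\theta_v\psi_2(v)$. The map $x\mapsto x+(\theta_v-1)u_v(x)v$ is elementary. It maps each cone linearly onto itself, multiplies $v$ by $\theta_v$ and fixes the other vertices. The composition $H_2$ of these maps satisfies $\psi_1=\psi_2\circ H_2$. Finally, $-\psi_2$ is the first component of the elementary map $x\mapsto x+(\min_ix_i-x_1)(1,\dots,1)^T$.
\end{proof}

The converse uses that the cube of slopes can be shrunk to its center. This deforms a procedure into a linear function without leaving its AD set. Keeping the deformation semialgebraic will later give a conclusion in the PL category.

\begin{lemma}\label{lem:smooth}
Let $n\ge2$, and let $\psi$ have a linear procedure $R$ with $0\notin\AD_R$. Then $\{x\in S^{n-1}\mid\psi(x)<0\}$ is semialgebraically homeomorphic to $\R^{n-1}$.
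\end{lemma}

\begin{proof}
By compactness there are $T>1$ and $\kappa>0$ such that $\|g_R(\xi)\|\ge\kappa$ on $[-T,T]^s$. For $|t|<T$ define $\Psi_t(x,\varepsilon)$ by replacing each $|z_i|$ in~\eqref{eq:linear} with $t\sqrt{z_i^2+\varepsilon^2}$. This function is continuous and positively homogeneous of degree one in $(x,\varepsilon)$. For $\varepsilon>0$ it is Nash in all variables, with
\[
\nabla_x\Psi_t=g_R(\xi),\qquad
\partial_\varepsilon\Psi_t=b^T(I-\Xi L)^{-1}\omega,\qquad
(\xi_i,\omega_i)=\frac{t\,(z_i,\varepsilon)}{\sqrt{z_i^2+\varepsilon^2}} .
\]
Hence $|\partial_\varepsilon\Psi_t|\le C$ for a constant $C$. Write $\psi_t=\Psi_t(\cdot,1)$. Euler's identity and $\Psi_1(\cdot,0)=\psi$ give
\begin{equation}\label{eq:bounds}
\|\nabla\psi_t(x)\|\ge\kappa,\qquad
|x^T\nabla\psi_t(x)-\psi_t(x)|\le C,\qquad
|\psi_1(x)-\psi(x)|\le C.
\end{equation}
On the Nash hypersurface $X_t=\{x\mid\psi_t(x)=-C-1\}$ it follows that
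\begin{equation}\label{eq:radial}
-2C-1\le x^T\nabla\psi_t(x)\le-1 .
\end{equation}

By~\eqref{eq:bounds}, $\psi$ is negative on $X_1$. Conversely, along a ray on which $\psi$ is negative, $\psi_1$ starts at a value of at least $-C$ and tends to $-\infty$. By~\eqref{eq:radial} it passes the value $-C-1$ exactly once, and transversally. Radial projection is therefore a semialgebraic homeomorphism from $X_1$ onto $\{x\in S^{n-1}\mid\psi(x)<0\}$.

Hardt's triviality theorem~\cite[Section~9.3]{BCR98}, applied to the norm on $X_1$, shows that $X_1$ is semialgebraically homeomorphic to $X_1\cap\{\|x\|<r\}$ for all large $r$. Fix such an $r$ with $\kappa r>2C+1$. By~\eqref{eq:bounds} and~\eqref{eq:radial}, the vectors $x$ and $\nabla\psi_t(x)$ are linearly independent whenever $x\in X_t$ and $\|x\|=r$. Hence
\[
Y=\{(x,t)\mid |t|<T,\ x\in X_t,\ \|x\|\le r\}
\]
and the projection $(x,t)\mapsto t$ satisfy the assumptions of (R2). So $X_1\cap\{\|x\|<r\}$ is semialgebraically homeomorphic to $X_0\cap\{\|x\|<r\}$. Since $\psi_0(x)=a^Tx$ with $\|a\|\ge\kappa$, the latter set is a non-empty open disc in a hyperplane.
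\end{proof}

\begin{theorem}\label{thm:main}
Let $\varphi\colon\R^n\to\R$ be piecewise affine and $\xo,p\in\R^n$. Put $\psi(x)=\varphi'(\xo;x)-p^Tx$, and let $K$ be adapted to $\psi$. The following are equivalent.
\begin{enumerate}
\item[(i)] $p\notin\partial_U\varphi(\xo)$.
\item[(ii)] $K_-$ is a PL $(n-1)$-ball with boundary $K_0$.
\item[(iii)] $\psi=\ell\circ H$, where $\ell\ne0$ is linear and $H$ is a finite composition of elementary maps.
\item[(iv)] The function $x\mapsto\varphi(x)-p^Tx$ is strongly regular at $\xo$.
\end{enumerate}
In this case $p\notin\AD_{f,c}(\xo)$ for a procedure of $\varphi$ with affine $f$ and $c$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:lin} and~\ref{lem:local}, (i) holds if and only if $\psi$ has a linear procedure $R$ with $0\notin\AD_R$, and then the last statement follows. Condition (iv) says that $\psi$ is strongly regular at $0$. Lemma~\ref{lem:shell} shows that (ii) implies (iii), which clearly implies (iv), and (iv) implies (ii) by Lemma~\ref{lem:links}(a). If (iii) holds, evaluate each elementary map so that all its AD Jacobians are invertible. Every AD derivative of $\ell\circ H$ is then a product of $\ell$ with invertible matrices, which gives (i).

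It remains to derive (ii) from $0\notin\AD_R$. This is done by induction on $n$. For $n=1$, the set $\AD_R$ is an interval that contains both slopes of $\psi$. These are thus non-zero and of equal sign, so $K_-$ is one point and $K_0$ is empty.

Let $n\ge2$, and let $y\neq0$ be a zero of $\psi$. Put $\psi_y=\psi'(y;\cdot)$, so that $\psi(y+v)=\psi_y(v)$ for small $v$. The homogeneity of $\psi$ implies $\psi_y(v+\theta y)=\psi_y(v)$ for all $v$ and all $\theta\in\R$. By Lemma~\ref{lem:lin}, $\psi_y$ has a linear procedure with AD set $\AD_R(y)\subseteq\AD_R$. Restricting this procedure to the hyperplane $y^\perp$ projects its AD set orthogonally onto $y^\perp$. By~\eqref{eq:euler} that set already lies in $y^\perp$, so the projection does not contain $0$. By the induction hypothesis and the implications already shown, $\psi_y|_{y^\perp}$ is strongly regular at $0$. Taking the product of its chart with the line $\R y$ shows that $\psi$ is strongly regular at $y$.

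By Lemma~\ref{lem:links}(b), $K_-$ is a compact PL manifold with boundary $K_0$. By Lemma~\ref{lem:smooth} and radial projection, $K_-\setminus K_0$ is semialgebraically homeomorphic to $\R^{n-1}$. In particular $K_0\ne\emptyset$. Attach a cone with a new vertex $o$ to obtain
\[
\widehat K=K_-\cup(o*K_0).
\]
A PL collar of $K_0$ in $K_-$ shows that $\widehat K\setminus\{o\}$ is semialgebraically homeomorphic to $K_-\setminus K_0$, and hence to the boundary of an $n$-simplex with one point removed. This homeomorphism extends to the one-point compactifications. The extension is semialgebraic, since only one point is added to the graph. By (R3), $\widehat K$ is a PL sphere. The star $o*K_0$ of $o$ is then a PL ball, and by (R4) so is $K_-$.
\end{proof}

The implication from (i) to (iv) is an implicit function theorem without a convexity assumption. If AD cannot return zero at $\xo$ for one procedure, then the level set through $\xo$ is locally a flat PL hypersurface, even if zero is an interior point of $\partial_C\varphi(\xo)$.

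\begin{example}\label{ex:three}
Up to a linear change of variables, the non-convex example in~\cite[Section~3]{BB24} has at the origin the directional derivative
\[
\psi(x)=|x_1|+|x_2|-|x_1+x_2|.
\]
The AD set of this formula is the hexagon with vertices $\pm(2,0)$, $\pm(0,2)$ and $\pm(2,2)$. The Clarke differential is the smaller square $\{\|p\|_1\le2\}$. The unavoidable gradients fill only two triangles,
\[
\partial_U\psi(0)=\{p\mid \|p\|_1\le2,\ p_1p_2\le0\}.
\]
Indeed, if $p_1>0>p_2$ and $\|p\|_1<2$, then $\psi(x)-p^Tx$ has alternating signs at the cyclically ordered points $(1,0)$, $(0,1)$, $(0,-1)$, $(1,-1)$. So $K_-$ is disconnected and $p$ is unavoidable. Symmetry and closedness give one inclusion. For the other, note that $\psi(x)=2\,|\operatorname{median}(0,x_1,-x_2)|$. If the median is evaluated as in Lemma~\ref{lem:maxmin}, all AD gradients of this formula lie in the two triangles.
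\end{example}

\section{Unavoidable Gradients under LIKQ}\label{sec:likq}
Under LIKQ it was shown in~\cite{BB24} that the definite admissible slopes produce exactly the limiting gradients, and that all admissible slopes produce Clarke gradients. The next theorem identifies which Clarke gradients occur. The function $\varphi$ need not be piecewise affine.

\begin{theorem}\label{thm:likq}
Let $\varphi$ be abs-smooth with an evaluation procedure $(f,c)$ that has LIKQ at $\xo$. Let $R=(a,b,Z,L)$ be the linear procedure from Lemma~\ref{lem:lin}. Then
\begin{equation}\label{eq:likq}
\partial_U\varphi(\xo)=\AD_{f,c}(\xo)=\bigl\{a+Z^T\lambda \bigm| |\lambda_i|\le|(b+L^T\lambda)_i|\text{ for all }i\bigr\}.
\end{equation}
In particular, all procedures of $\varphi$ with LIKQ at $\xo$ have the same AD set there, and it is contained in the AD set of every other procedure of $\varphi$.
\end{theorem}

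\begin{proof}
The equation $\lambda=(I-L\Xi)^{-T}\Xi b$ is equivalent to $\lambda=\Xi(b+L^T\lambda)$. Together with~\eqref{eq:gR} this gives the second equality. By Lemma~\ref{lem:local} it remains to show that $\AD_R\subseteq\partial_U\psi(0)$ for $\psi=\varphi'(\xo;\cdot)$.

Let $p=a+Z^T\lambda$ and $\nu=b+L^T\lambda$ with $|\lambda_i|\le|\nu_i|$ for all $i$. From $Zx=z-L|z|$ one obtains
\begin{equation}\label{eq:separable}
\psi(x)-p^Tx=\nu^T|z|-\lambda^Tz .
\end{equation}
Since $Z$ has full row rank, it can be completed by the rows of a matrix $V$ to an invertible matrix. The map $x\mapsto(z[x],Vx)$ is then a homeomorphism of $\R^n$, because $x$ is recovered from $Zx=z-L|z|$ and $Vx$.

Suppose that $p\notin\partial_U\psi(0)$. Choose $\rho_i\in\{-1,1\}$ with $\rho_i\nu_i\ge0$ and put
\[
\psi^\varepsilon(x)=\psi(x)-p^Tx+\varepsilon\bigl(\rho^T|z[x]|+\|Vx\|_1\bigr).
\]
Evaluate $\psi(x)-p^Tx$ by a linear procedure whose AD set omits zero, and the bracket by a separate fixed linear procedure. As both AD sets are compact, the sum omits zero for small $\varepsilon>0$. By Theorem~\ref{thm:main}(iii), the set $\{\psi^\varepsilon<0\}$ is homeomorphic to an open half-space.

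On the other hand, \eqref{eq:separable} yields
\[
\psi^\varepsilon=\sum_i\rho_i\bigl((|\nu_i|+\varepsilon)|z_i|-\rho_i\lambda_iz_i\bigr)+\varepsilon\|Vx\|_1,
\]
and each bracket in the sum is positive for $z_i\neq0$. Rescaling the two halves of each coordinate axis turns this function into $\|y'\|_1-\|y''\|_1$ on $\R^{n-k}\times\R^k$, where $k$ is the number of negative $\rho_i$. The set where it is negative is empty for $k=0$ and homotopy equivalent to $S^{k-1}$ otherwise. This is a contradiction.
\end{proof}

Since $\lambda$ is determined by $p$, membership in~\eqref{eq:likq} is tested by solving one linear system. For $p=0$, the inequalities $|\lambda_i|\le\nu_i$ are the first order minimality conditions of~\cite{GW16}, which rest on the same identity~\eqref{eq:separable}. The weaker inequalities $|\lambda_i|\le|\nu_i|$ say that the coefficients $\nu_i\mp\lambda_i$ of the positive and negative parts of $z_i$ have a non-negative product. This is the sign condition of C-stationarity~\cite{JRS09}.

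\begin{example}
The formula $\varphi(x)=\bigl||x_1|+x_2\bigr|$ has LIKQ at the origin, with AD gradients $\xi_2(\xi_1,1)$. Hence $\partial_U\varphi(0)=\{p\mid |p_1|\le|p_2|\le1\}$, whereas $\partial_C\varphi(0)=[-1,1]^2$. Even under LIKQ it is therefore only the convex hull of the AD set that equals the Clarke differential.
\end{example}

\section{Unavoidable Gradients of ReLU Networks}\label{sec:relu}
Consider first the loss of a dense ReLU network with biases on a single sample, as a function of the parameters. Its usual evaluation procedure has LIKQ everywhere~\cite[Section~4]{BB24}. By Theorem~\ref{thm:likq}, no other implementation of this loss can eliminate any vector that backpropagation produces for some choice of slopes $\relu'(0)\in[0,1]$.

The situation is very different for a network as a function of its input. It suffices to consider
\begin{equation}\label{eq:shallow}
\psi(x)=a^Tx+\sum_{j=1}^sb_j|Z_j^Tx|,\qquad a,Z_j\in\mathbb Q^n,\ b_j\in\mathbb Q .
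\end{equation}
These are the functions computed by bias-free ReLU networks with one hidden layer and rational weights. The AD set of~\eqref{eq:shallow} at the origin is a zonotope, so linear programming decides whether it contains zero. The question is whether some other procedure, of any depth, omits zero. The next lemma shows that one hidden layer already gives complicated complexes $K_0$.

\begin{lemma}\label{lem:shallow}
Let $n\ge3$, and let $\Gamma\subset\R^{n-1}$ be a compact connected smooth hypersurface without boundary. There is a procedure $R$ of the form~\eqref{eq:shallow} such that $0\notin\AD_R(y)$ for all $y\neq0$ and $K_0$ is homeomorphic to $\Gamma$.
\end{lemma}

\begin{proof}
Identify $\R^{n-1}$ with the open hemisphere $S^{n-1}\cap\{x_n<0\}$, in which $\Gamma$ bounds a compact domain. On this hemisphere choose a smooth function $\chi$ that has $\Gamma$ as its regular zero set, is negative exactly inside the domain, satisfies $\chi(x)>x_n$, and equals $2+x_n$ near the equator. Such a function is obtained by patching a small multiple of a defining function of the domain with $2+x_n$. Then $\chi(x)-x_n$ is positive and constant near the equator, so it extends to a smooth, positive and even function on $S^{n-1}$. The corresponding extension of $\chi$ is positive for $x_n\ge0$, and its zero set is still $\Gamma$.

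Every smooth even function on the sphere is the cosine transform of a continuous function~\cite[Section~3.5]{Sch14}. After extending $\chi$ homogeneously to $\R^n$, there is thus a continuous $\beta$ such that, for $x\ne0$,
\[
\chi(x)=x_n+\int_{S^{n-1}}|w^Tx|\,\beta(w)\,dw,\qquad
\nabla\chi(x)=e_n+\int_{S^{n-1}}\sign(w^Tx)\,w\,\beta(w)\,dw .
\]
Let $\delta>0$. Partition the sphere into finitely many Borel sets $E_j$ such that all points of $E_j$ lie within distance $\delta$ of a rational vector $Z_j$. Choose rational $b_j$ with $\sum_j|b_j-\int_{E_j}\beta|\le\delta$.

For $y\neq0$, the set $\AD_R(y)-a$ depends only on the signs of the numbers $Z_j^Ty$, and by~\eqref{eq:euler} it lies in an affine hyperplane. The vectors $a$ with $0\in\AD_R(y)$ for some $y\neq0$ therefore lie in finitely many affine hyperplanes. Choose a rational $a$ outside them with $\|a-e_n\|\le\delta$.

Let $x$ be a unit vector and $\xi$ admissible at $x$. If $w\in E_j$ and $|w^Tx|>\delta$, then $\xi_j=\sign(w^Tx)$. The band $\{|w^Tx|\le\delta\}$ has measure $O(\delta)$. Consequently
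\[
\|g-\nabla\chi(x)\|=O(\delta)\qquad\text{for all }g\in\AD_R(x),
\]
uniformly on the sphere. By~\eqref{eq:euler}, also $\psi-\chi=O(\delta)$ there.

Take a tubular neighborhood $\Gamma\times[-r,r]$ of $\Gamma$ in the sphere in which $\chi$ is the second coordinate. For small $\delta$, the function $\psi$ has no zero on the sphere outside this neighborhood, and it has opposite signs at the two ends of each fiber. Its one-sided derivatives along a fiber are products of AD gradients with the velocity of the fiber, and hence equal $1+O(\delta)$. The zero set of $\psi$ in the sphere is thus the graph of a continuous function on $\Gamma$. It is homeomorphic to $K_0$ by radial projection.
\end{proof}

The proof of the final theorem follows the scheme of Novikov's proof that spheres cannot be recognized. It uses three more results.
\begin{enumerate}
\item[(R5)] There is a computable sequence of finite presentations of groups $G_k$ with $H_1(G_k)=H_2(G_k)=0$ such that no algorithm decides, given $k$, whether $G_k$ is trivial. This is due to Novikov, see~\cite[\S10]{VKF74} and~\cite{CL06}.
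\item[(R6)] For $m\ge5$, every finitely presented group with $H_1=H_2=0$ is the fundamental group of a smooth homology $m$-sphere that bounds a compact contractible smooth manifold~\cite[Theorems~1 and~3]{Ker69}.
\item[(R7)] A compact contractible smooth or PL manifold of dimension at least $6$ with simply connected boundary is a ball in the respective category. This follows from the $h$-cobordism theorem~\cite{Mil65,RS72}.
\end{enumerate}

\begin{theorem}\label{thm:undecidable}
Fix $n\ge7$.
\begin{enumerate}
\item[(a)] No algorithm decides, for functions $\psi$ of the form~\eqref{eq:shallow}, whether $0\in\partial_U\psi(0)$.
\item[(b)] For every computable function $S\colon\mathbb N\to\mathbb N$ there is a function~\eqref{eq:shallow} with $0\notin\partial_U\psi(0)$ such that every procedure $(f,c)$ of $\psi$ with $0\notin\AD_{f,c}(0)$ has more than $S(s)$ switching variables.
\end{enumerate}
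\end{theorem}

\begin{proof}
Given $k$, search through all procedures $R$ of the form~\eqref{eq:shallow} for one with the following three properties:
\begin{itemize}
\item $0\notin\AD_R(y)$ for all $y\ne0$;
\item $K_0$ has the integral homology of $S^{n-2}$;
\item $\pi_1(K_0)$ is isomorphic to $G_k$.
\end{itemize}
An adapted complex can be computed from the rational data, and the first two properties are decidable. If the third holds, this is detected by enumerating Tietze transformations. Running these tests in parallel finds such a procedure whenever one exists.

To see that one exists, take from (R6) a homology $(n-2)$-sphere $\Gamma$ with fundamental group $G_k$ that bounds a contractible manifold $Q$. After rounding corners, $Q\times[0,1]$ is a contractible manifold whose boundary, the double of $Q$, is simply connected. By (R7) this double is diffeomorphic to $S^{n-1}$. Thus $\Gamma$ embeds smoothly in $\R^{n-1}$, and Lemma~\ref{lem:shallow} applies. Let $\psi_k$ be the function that the search returns.

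If $0\notin\partial_U\psi_k(0)$, then $K_0$ is a sphere by Theorem~\ref{thm:main}, and $G_k$ is trivial. Conversely, let $G_k$ be trivial. By the first property and Theorem~\ref{thm:main}, $\psi_k$ is strongly regular at every $y\neq0$. By Lemma~\ref{lem:links}(b), applied to $\pm\psi_k$, the sphere $K$ is the union of two PL manifolds with common boundary $K_0$, one of which is $K_-$. Since $K_0$ is a homology sphere, the Mayer--Vietoris sequence and Alexander duality show that both are acyclic. Since $K_0$ is simply connected, van Kampen's theorem shows that the free product of their fundamental groups is $\pi_1(K)=1$. Hence $K_-$ is contractible, and it is a PL ball by (R7). Theorem~\ref{thm:main} gives $0\notin\partial_U\psi_k(0)$. In view of (R5), this proves (a).

Suppose that (b) fails for some $S$. By Lemma~\ref{lem:lin}, $0\notin\partial_U\psi(0)$ then holds if and only if there is a linear procedure with at most $S(s)$ switching variables that represents $\psi$ and whose AD set omits zero. For a bounded number of switching variables, this is a first order sentence over the reals with rational coefficients. It is decidable by Tarski's theorem, in contradiction to (a).
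\end{proof}

In all instances constructed in this proof, $K_-$ is acyclic and $K_0$ is a homology sphere. For non-trivial $G_k$, zero is thus an unavoidable gradient although these complexes have the same homology as those of a non-zero linear function.

\section{Concluding remarks and further research}
The vectors that AD can return for every implementation of a function form a generalized derivative in their own right. For piecewise affine functions, Theorem~\ref{thm:main} identifies them with the tilts at which strong regularity fails. Under LIKQ, Theorem~\ref{thm:likq} shows that an unmodified backward sweep produces exactly these vectors as the slopes vary. The contrast between the linear system in that theorem and Theorem~\ref{thm:undecidable} shows how much LIKQ achieves.

Three questions are not settled here. First, for nonlinear functions without LIKQ only the inclusions of Lemma~\ref{lem:local} were proved. The directional derivative does not determine $\partial_U\varphi$ in that case: at the origin it vanishes for $|x_2+x_1^2|-|x_2|$, while $(0,2)$ is a limiting gradient. Second, the procedure in Theorem~\ref{thm:main} depends on $p$. It would be useful to know when a single procedure omits all avoidable vectors, as happens under LIKQ and in Example~\ref{ex:three}. Third, condition (ii) of Theorem~\ref{thm:main} is decidable for $n\le4$, because balls of dimension at most three can be recognized. This leaves networks with five or six inputs.

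\begin{thebibliography}{BBPP23}
\bibitem[AB17]{AB17} K.~Adiprasito and B.~Benedetti. Subdivisions, shellability, and collapsibility of products. \emph{Combinatorica} 37 (2017), 1--30. arXiv:1202.6606.

\bibitem[BB24]{BB24} L.~Baumg\"artner and F.~Bethke. Computation of generalized derivatives for abs-smooth functions by backward mode algorithmic differentiation and implications to deep learning. arXiv:2407.09639, 2024.

\bibitem[BBPP23]{BBPP23} J.~Bolte, R.~Boustany, E.~Pauwels and B.~Pesquet-Popescu. On the complexity of nonsmooth automatic differentiation. \emph{ICLR}, 2023. arXiv:2206.01730.

\bibitem[BCR98]{BCR98} J.~Bochnak, M.~Coste and M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem[BP21]{BP21} J.~Bolte and E.~Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. \emph{Math. Program.} 188 (2021), 19--51.

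\bibitem[CL06]{CL06} A.~V.~Chernavsky and V.~P.~Leksine. Unrecognizability of manifolds. \emph{Ann. Pure Appl. Logic} 141 (2006), 325--335.

\bibitem[CS95]{CS95} M.~Coste and M.~Shiota. Thom's first isotopy lemma: a semialgebraic version, with uniform bound. In \emph{Real Analytic and Algebraic Geometry (Trento, 1992)}, de Gruyter, 1995, 83--101.

\bibitem[GKR23]{GKR23} R.~Grunert, W.~K\"uhnel and G.~Rote. PL Morse theory in low dimensions. \emph{Adv. Geom.} 23 (2023). arXiv:1912.05054.

\bibitem[Gri13]{Gri13} A.~Griewank. On stable piecewise linearization and generalized algorithmic differentiation. \emph{Optim. Methods Softw.} 28 (2013), 1139--1178.

\bibitem[GW16]{GW16} A.~Griewank and A.~Walther. First- and second-order optimality conditions for piecewise smooth objective functions. \emph{Optim. Methods Softw.} 31 (2016), 904--930.

\bibitem[JD20]{JD20} M.~Jordan and A.~G.~Dimakis. Exactly computing the local Lipschitz constant of ReLU networks. \emph{NeurIPS}, 2020. arXiv:2003.01219.

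\bibitem[JRS09]{JRS09} H.~Th.~Jongen, J.-J.~R\"uckmann and V.~Shikhman. MPCC: critical point theory. \emph{SIAM J. Optim.} 20 (2009), 473--484.

\bibitem[Ker69]{Ker69} M.~A.~Kervaire. Smooth homology spheres and their fundamental groups. \emph{Trans. Amer. Math. Soc.} 144 (1969), 67--72.

\bibitem[KL18]{KL18} S.~M.~Kakade and J.~D.~Lee. Provably correct automatic subdifferentiation for qualified programs. \emph{NeurIPS}, 2018. arXiv:1809.08530.

\bibitem[LT21]{LT21} A.~S.~Lewis and T.~Tian. The structure of conservative gradient fields. \emph{SIAM J. Optim.} 31 (2021). arXiv:2101.00699.

\bibitem[Mil65]{Mil65} J.~Milnor. \emph{Lectures on the h-Cobordism Theorem}. Princeton University Press, 1965.

\bibitem[Ovc02]{Ovc02} S.~Ovchinnikov. Max-min representation of piecewise linear functions. \emph{Beitr\"age Algebra Geom.} 43 (2002), 297--302.

\bibitem[PCL24]{PCL24} S.~Park, S.~Chun and W.~Lee. What does automatic differentiation compute for neural networks? \emph{ICLR}, 2024.

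\bibitem[RS72]{RS72} C.~P.~Rourke and B.~J.~Sanderson. \emph{Introduction to Piecewise-Linear Topology}. Springer, 1972.

\bibitem[Sch14]{Sch14} R.~Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}. Second edition, Cambridge University Press, 2014.

\bibitem[SY84]{SY84} M.~Shiota and M.~Yokoi. Triangulations of subanalytic sets and locally subanalytic manifolds. \emph{Trans. Amer. Math. Soc.} 286 (1984), 727--750.

\bibitem[TS25]{TS25} L.~Tian and A.~M.-C.~So. Testing approximate stationarity concepts for piecewise affine functions. arXiv:2501.03224, 2025.

\bibitem[Vic13]{Vic13} N.~Vichery. Homological differential calculus. arXiv:1310.4845, 2013.

\bibitem[VKF74]{VKF74} I.~A.~Volodin, V.~E.~Kuznetsov and A.~T.~Fomenko. The problem of discriminating algorithmically the standard three-dimensional sphere. \emph{Russian Math. Surveys} 29:5 (1974), 71--172.

\bibitem[Zie95]{Zie95} G.~M.~Ziegler. \emph{Lectures on Polytopes}. Springer, 1995.
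\end{thebibliography}

\end{document}
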